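# Multi-Armed Bandits with a Pooled Cost Subsidy

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-armed bandit (MAB) problem with cost subsidy, an agent must play the cheapest arm whose mean reward is within a factor $1-\alpha$ of the best. Sinha et al. (2021) proved that regret of order $K^{1/3}T^{2/3}$ is unavoidable. Their main application, SMS routing, takes place in many regions with different arms. We ask how far their rate can be improved when $N$ regions share one subsidy, with no relation assumed between the regions. For fixed $\alpha\in(0,1/2]$ and $N\ge\log^2(e+T/K)$, the minimax regret per region is $\tilde\Theta(\sqrt{KT}+(K/N)^{1/3}T^{2/3})$. When the best average reward is bounded away from zero, our lower and upper bounds match up to constants, logarithms included. In particular, the classical rate $\sqrt{KT}$ is attainable exactly when $N$ is at least of order $\sqrt{T/K}\log(T/K)$. The existing explore-then-commit algorithm gains nothing from pooling, however it is tuned.

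## 1 Introduction

Sinha et al. (2021) introduced the MAB problem with cost subsidy to model an agent that gives up a fraction $\alpha$ of the best reward in exchange for lower costs. It is harder than the classical problem. To know whether a cheap arm is good enough, the agent must measure expensive arms that it may never want to use. This raises the regret from $\sqrt{KT}$ to $K^{1/3}T^{2/3}$.

**SMS Routing across Regions.** In their main application, the arms are telecom aggregators and the rewards are delivery rates. They point out that different aggregators serve different regions, and that one value of $\alpha$ can be used everywhere. If each region has its own constraint, each region pays the $T^{2/3}$ price.

A business may instead require that its *overall* delivery rate be within a factor $1-\alpha$ of the best achievable. We show that, up to logarithms, the price is then paid only once. Summed over $N$ regions it is $K^{1/3}(NT)^{2/3}$, as if all $NT$ messages went to a single region. This holds even though data from one region say nothing about the arms of another.

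### 1.1 Problem Formulation

There are $N$ regions with $K$ arms each, and $2\le K\le T$. Arm $i$ of region $x$ has a known cost $c_{x,i}\in[0,1]$ and an unknown reward distribution on $[0,1]$ with mean $\mu_{x,i}$. In round $t\in[T]$, the agent chooses a *table* $a_t\in[K]^N$ and observes an independent reward from arm $a_t(x)$ in every region $x$. Write

$$\mu(a)=\frac1N\sum_x\mu_{x,a(x)},\qquad c(a)=\frac1N\sum_xc_{x,a(x)},\qquad \beta=1-\alpha .$$

Let $m_*$ maximize $\mu$ and let $V=\mu(m_*)$. A table is *feasible* if $\mu(a)\ge\beta V$, and $a_*$ denotes a cheapest feasible table. The regret of a policy is the sum of its quality and cost regrets:

$$\mathsf{Reg}=\mathbf E\sum_{t=1}^T\Big[(\beta V-\mu(a_t))_++(c(a_t)-c(a_*))_+\Big].$$

For $N=1$ this is the problem of Sinha et al. Let $R^*$ be the minimax regret over instances with $V\ge1/4$. Our bounds involve

$$L=\log(2N),\qquad \ell=\log\Big(e+\frac{T}{KN^2L}\Big),\qquad \Psi=\sqrt{KT}+\Big(\frac{K\ell L}{N}\Big)^{1/3}T^{2/3}.$$

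The symbols $c$ and $C$, without arguments or subscripts, denote positive absolute constants that may change between occurrences.

**Choice of Objective Function.** Regret is clipped in every round, so a surplus in one round cannot offset a deficit in another. Pooling lets regions offset one another within a round. It also makes the cost benchmark more demanding, since $a_*$ costs no more than any table that meets all $N$ separate constraints.

### 1.2 Related Work

**Bandits with Cost Subsidy.** For one region, Sinha et al. (2021) prove a lower bound of $\Omega((1-\alpha)^2K^{1/3}T^{2/3})$. Their algorithm CS-ETC has regret $O(K^{1/3}T^{2/3}\sqrt{\log T})$. We keep its idea of comparing optimistic rewards with a pessimistic threshold. Juneja et al. (2025, 2026) give instance-dependent bounds, also for one region. We know of no earlier bound that improves with the number of regions.

**Semi-Bandits with Constraints.** Our feedback model is that of combinatorial semi-bandits. Sankararaman and Slivkins (2018) study these under known budgets. Here the level $\beta V$ of the constraint is unknown, and learning it is the main difficulty.

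**Estimating an Optimal Value.** Kong et al. (2020) show that in linear contextual bandits the optimal value can be easier to learn than a good policy. Without such structure, $V$ is a nested expectation. Giles and Goda (2019) estimate such expectations to accuracy $\epsilon$ with $O(\epsilon^{-2}\log^2(1/\epsilon))$ samples for fixed $K$, using multilevel Monte Carlo (Giles, 2008). Our estimator has the same multilevel design.

The preprint arXiv:2612.50848 gives upper and lower bounds for adaptive nested estimation. Its lower bounds use a randomly signed drift with several possible magnitudes, and they bound the information in a stopped sample by its expected length. Our prior and Lemma 1 are of this type. Lee and Valiant (2021) also reduce adaptive sampling of many coins to a single stopped coin.

We claim no priority for the estimation rates themselves. We prove the versions we need, which require a finite population, linear dependence on $K$, and control of the time spent in each region.

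### 1.3 Our Contributions

**Lower Bound.** For $\alpha\in(0,1/2]$ and $N\ge\ell^2$, every policy has worst-case regret at least $c\alpha\Psi$. In particular, both $L$ and $\ell$ are necessary, and they multiply.

**Matching Algorithm.** We give a policy with regret at most $C\Psi/\alpha$. It examines many regions coarsely and a few regions very precisely.

**A Threshold for $\sqrt{KT}$ Regret.** The two bounds determine, up to a constant factor, how many regions are needed to remove the $T^{2/3}$ price.

### 1.4 Outline

Section 2 examines CS-ETC. Sections 3 and 4 present the lower bound and the algorithm. Section 5 discusses when $\sqrt{KT}$ regret is possible. The appendices contain the complete proofs.

## 2 Performance of the Existing Algorithm

CS-ETC extends directly to tables. It first pulls every arm of every region $\tau$ times. It then plays the cheapest table whose average upper confidence bound is at least $\beta$ times the largest average lower confidence bound. The confidence radius after $s$ pulls is $\sqrt{2\log T/s}$, and the bounds are clipped to $[0,1]$.

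**Proposition 1.** *For $\alpha\le1/2$ and all $N$ and $1\le\tau\le T/K$, this policy has worst-case regret at least $K^{1/3}T^{2/3}/4$.*

*Proof.* Give every region one arm of cost 0 and deterministic reward $q$, and $K-1$ arms of cost 1 and reward 1. If $q=\beta$, the cost regret is at least $(K-1)\tau$. This suffices when $K\tau\ge T/2$ or $\tau\ge(T/K)^{2/3}$.

Otherwise, let $b=\min\{1,\sqrt{2\log T/\tau}\}$ and $q=\beta(1-b)$. The zero-cost table is played in every round after exploration. The quality regret is then at least $\beta bT/2\ge T/(4\sqrt\tau)$. ∎

One might hope to shrink the radii by $\sqrt N$, because $V$ is an average. However, it is an average of maxima, and the bias of an empirical maximum does not average out. In the Gaussian analogue with two arms, even the best estimator based on $\tau$ samples per arm has worst-case error of order $(\tau\log N)^{-1/2}$ (Cai and Low, 2011). This motivates the uneven exploration of Section 4.

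## 3 Lower Bound

**Theorem 1.** *If $0<\alpha\le1/2$ and $N\ge\ell^2$, then $R^*\ge c\alpha\Psi$.*

### 3.1 Proof Overview

The term $\sqrt{KT}$ comes from embedding classical bandits. For the second term we use two priors on instances.

**Definition 1** (Priors $\mathbf P_0$ and $\mathbf P_1$). For $N\ge256$ and $\epsilon>0$, let

$$H=\Big\lfloor\frac{\log_2N}{8}\Big\rfloor,\qquad s_j=2^j\epsilon\quad(1\le j\le H),\qquad w=\frac1{4H(K-1)},$$

and suppose $s_H\le1/4$. For $b\in\{0,1\}$, the law $\nu_b$ puts mass $\frac w2(1+b\epsilon/s_j)$ on each of $\pm s_j$. The remaining mass, at least $5/8$, is on 0. Under $\mathbf P_b$ there are two kinds of regions.

- Each of $N_1=\lfloor N/2\rfloor$ *probe regions* has one arm of cost 0 and deterministic reward $1/2$. Its other arms, called *coins*, have cost 1 and Bernoulli rewards with mean $1/2+z$. The biases $z$ are drawn independently from $\nu_b$.
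- Each of $N_2=\lceil N/2\rceil$ *slack regions* has one *upgrade* arm of cost $1/2$ and reward 1. Its other arms have cost 0 and deterministic reward $q$.

We choose $q$ so that zero-cost tables are typically feasible under $\mathbf P_0$ and fall short by order $\epsilon$ under $\mathbf P_1$. Only the coins distinguish the priors. They are costly under both, because upgrades are a cheaper source of quality.

**Lemma 1.** *For any adaptive procedure that makes at most $B$ coin pulls, the laws of its history satisfy $\mathrm{KL}(\mathbf P_1\|\mathbf P_0)\le Cw\epsilon^2B$.*

The reason is that a pull cannot be informative about many scales $s_j$ at once. Since $w$ is of order $1/(KL)$, this accounts for the factor $KL$.

The factor $\ell$ arises because regions are indivisible. A needless upgrade costs at least $1/(2N)$ per round, so the agent can afford one only with probability $O(N\epsilon)$. It must therefore collect information of order $\ell$, while it can afford only about $N\epsilon T$ coin pulls. This forces $\epsilon^3\gtrsim K\ell L/(NT)$. Appendix B gives the proof.

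## 4 A Multilevel Algorithm

The algorithm estimates $V$ through *jobs*. A job is a sequential procedure that pulls arms in a single region and uses only its own samples.

**Lemma 2.** *For every integer $J\ge0$ and odd $r\ge3$, there is a random collection of jobs whose results determine a number $\theta_J$ such that:*

1. $\Pr(\theta_J>V)\le e^{-r}$ *and* $\mathbf E|\theta_J-V|\le C2^{-J}$;
2. *the expected total number of pulls is at most* $CrKL4^J$;
3. *the largest number $\tau_J$ of pulls in any one region satisfies* $\mathbf E\tau_J\le CK4^J\big(1+r(J+1)^2/\sqrt N\big)$.

Individual arms are tracked by the MOSS index (Audibert and Bubeck, 2009). Let $n=T/K$ and $\log_+=\max\{\log,0\}$. An arm with $s$ pulls made outside jobs, with empirical mean $\hat\mu_s$, has index

$$U(s)=\min\Big\{1,\ \hat\mu_s+\sqrt{2\log_+(n/s)/s}\Big\},\qquad U(0)=1.$$

Let $U_t(a)$ be the average index of the arms in table $a$ at the start of round $t$.

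**Algorithm 1** (Cost-Subsidized Multilevel, CS-ML).

*Parameters.* Set $\epsilon=\Psi/T$, $J_*=\max\{0,\lceil\log_2(1/\epsilon)\rceil\}$ and $\rho=C_1/\sqrt n+\epsilon$, with $C_1$ from Lemma 4. Let $r$ be the smallest odd integer that is at least $\max\{3,\ell\}$. Initialize $\theta=0$.

*Epochs.* Run epochs $J=0,\dots,J_*$ consecutively, as long as rounds remain. Epoch $J$ queues the jobs of Lemma 2 in their regions. When all of them have finished, it sets $\theta=\theta_J$ and ends. A region is *busy* if its queue is nonempty.

*In every round $t$, during and after the epochs:*

1. Let $\tilde a_t$ be a cheapest table with $U_t(\tilde a_t)\ge\min\{\beta\theta-\rho,\ \max_aU_t(a)\}$.
2. Each busy region makes the next pull of its current job.
3. Every other region $x$ pulls $\tilde a_t(x)$ and updates that arm's index.

**Theorem 2.** *Let $N\ge1$.*

*(a) If $0<\alpha\le1$ and $V\ge1/4$, then CS-ML has $\mathsf{Reg}\le C\Psi/\alpha$.*

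*(b) If $\ell$ is replaced by $\log(e+T/K)$ in both $\Psi$ and the algorithm, then $\mathsf{Reg}\le C\Psi$ for every instance and every $\alpha\in[0,1]$.*

Appendix C proves Lemma 2 and Theorem 2. Step 1 is a multiple-choice knapsack problem. Rounding the indices up to multiples of $1/T$ makes it solvable by dynamic programming in time polynomial in $N$, $K$ and $T$, and adds at most 1 to the bound.

## 5 When Is $\sqrt{KT}$ Regret Possible?

### 5.1 Many Regions

**Corollary 1.** *Fix $\alpha\in(0,1/2]$, and let $T\ge2K$ and $N\ge\log^2(e+T/K)$. Then $R^*=\Theta(\Psi)$. In particular:*

1. *If $N=(T/K)^\gamma$ for a fixed $\gamma\in(0,1/2)$, then $R^*=\Theta\big((K/N)^{1/3}(T\log(T/K))^{2/3}\big)$.*
2. *$R^*=O(\sqrt{KT})$ if and only if $N=\Omega\big(\sqrt{T/K}\log(T/K)\big)$.*

*Proof.* The hypothesis implies $N\ge\ell^2$, so both theorems apply. In the first case, $\ell$ and $L$ are of order $\log n$. For the second, $\Psi=O(\sqrt{KT})$ is equivalent to $N=\Omega(\ell L\sqrt n)$. Since $\ell=\Theta(1)$ whenever $N=\Omega(\sqrt n)$, this is equivalent to $N=\Omega(\sqrt n\log n)$. ∎

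### 5.2 Consistent Costs

Theorem 4 of Sinha et al. proposes another route to $\sqrt T$ regret. It states a bound of $O((1+\delta)\sqrt{KT\log T})$ for one region whenever $|c_i-c_j|\le\delta|\mu_i-\mu_j|$ for all $i,j$.

That statement cannot hold for $0<\alpha<1$. The instances behind their own lower bound have one arm of cost 0 and mean $(1-\alpha)/3$, while all other arms have cost 1 and mean at least $1/3$. These instances satisfy the condition with $\delta=3/\alpha$. The proof of their Theorem 4 implicitly assumes that arms costlier than the optimal arm have smaller means.

## 6 Conclusion and Future Work

Pooling a subsidy over unrelated regions reduces its price polynomially, and Theorem 1 shows that our reduction is the largest possible. Our bounds differ by a factor of order $\alpha^{-2}$, so the case of vanishing $\alpha$ is not settled here. Regions with unequal traffic are another natural extension.

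## Appendix A: Technical Lemmas

**Lemma 3.** *Let $Q$ be the law of a sequence of fair coin flips, and let $0<s\le1/4$. Let $\Lambda(t)$ be the likelihood ratio, relative to $Q$, of $t$ flips of a coin whose mean is drawn uniformly from $\{1/2-s,1/2+s\}$. Put $\phi(y)=(y-1)^2/(y+1)$. For every bounded stopping time $\tau$,*

$$\mathbf E_Q\,\phi(\Lambda(\tau))\le C\,\mathbf E_Q\big[\min\{s^2\tau,1\}^2\big].$$

*Proof.* All expectations are under $Q$. Let $m=\lceil s^{-2}\rceil$ and $\sigma=\min\{\tau,m\}$. For $y\ge0$ we have $\phi(y)\le1+y\le4+4\phi(y)$. Optional stopping gives $\mathbf E[\Lambda(\tau);\tau>m]=\mathbf E[\Lambda(\sigma);\tau>m]$. Hence

$$\mathbf E\phi(\Lambda(\tau))\le5\,\mathbf E\phi(\Lambda(\sigma))+4Q(\tau>m).$$

The last term satisfies the claimed bound. For the first, $\phi(y)\le2(\sqrt y-1)^2\le2(y-1-\log y)$, so $\mathbf E\phi(\Lambda(\sigma))\le-2\mathbf E\log\Lambda(\sigma)$.

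Let $S_t$ be the number of heads minus the number of tails. Under the mixture, the next flip has conditional mean $1/2+s\tanh(\gamma S_t)$, where $\gamma=\operatorname{artanh}(2s)\le3s$. The binary divergence satisfies $\mathrm{kl}(\frac12,\frac12+u)\le3u^2$ for $|u|\le1/4$. The chain rule therefore gives

$$-\mathbf E\log\Lambda(\sigma)\le27s^4\,\mathbf E\sum_{t<\sigma}S_t^2 .$$

The processes $S_t^4-6tS_t^2+3t^2+2t$ and $S_t^4-6\sum_{u<t}S_u^2-t$ are martingales. The first, with Cauchy–Schwarz, gives $\mathbf ES_\sigma^4\le36\,\mathbf E\sigma^2$. The second then gives $\mathbf E\sum_{t<\sigma}S_t^2\le6\,\mathbf E\sigma^2$. Finally, $s^2\sigma\le2\min\{s^2\tau,1\}$. ∎

**Lemma 4.** *There is an absolute constant $C_1$ such that, for an arm with mean $\mu$, the deficit $\xi=\sup_s(\mu-U(s))_+$ satisfies $\mathbf E\xi^2\le C_1^2/n$. Moreover, in each region, the sum of $(U-\mu)_+$ over all pulls made outside jobs has expectation at most $C\sqrt{KT}$. Here $U$ and $\mu$ are the current index and the mean of the pulled arm.*

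*Proof.* Hoeffding's maximal inequality, applied to each range $2^k\le s<2^{k+1}$, gives

$$\Pr(\xi>u)\le\sum_{k\ge0}e^{-2^ku^2}\min\{1,(2^{k+1}/n)^2\}.$$

Integrating against $2u\,du$ yields $\mathbf E\xi^2\le\sum_k2^{-k}\min\{1,(2^{k+1}/n)^2\}\le C/n$.

For the second claim, let $\eta=n^{-1/2}$. For $s\ge1$,

$$(U(s)-\mu)_+\le\eta+\sqrt{2\log_+(n/s)/s}+(\hat\mu_s-\mu-\eta)_+ .$$

The last term has mean at most $s^{-1/2}e^{-2s\eta^2}$. Summed over all $s$, the last two terms thus contribute at most $C\sqrt n$ per arm. The total is at most $T\eta+K(1+C\sqrt n)\le C\sqrt{KT}$. ∎

## Appendix B: Proof of the Lower Bound

**Proof of Lemma 1.** First consider one coin, observed up to a bounded stopping time $\tau$. Let $\Lambda_j$ be the ratio of Lemma 3 for $s=s_j$, evaluated at $\tau$. Under $\nu_b$, the stopped sequence has density

$$M_b=1+w\sum_j(1+b\epsilon/s_j)(\Lambda_j-1)$$

relative to $Q$. Since $wH\le1/4$, we have $M_0\ge w\sum_j(1+\Lambda_j)$. By Cauchy–Schwarz,

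$$\frac{(M_1-M_0)^2}{M_0}\le w\epsilon^2\sum_js_j^{-2}\phi(\Lambda_j).$$

The scales are geometric, so $\sum_js_j^{-2}\min\{s_j^2\tau,1\}^2\le C\tau$. Using $\mathrm{KL}\le\chi^2$ and Lemma 3, the divergence for this coin is at most $Cw\epsilon^2\mathbf E_Q\tau$. Because $\nu_1(\{0\})\ge5/8$, it is also at most $Cw\epsilon^2\mathbf E_1\tau$.

Now consider all coins. Under either prior their outcome sequences are independent, so the predictive law of a flip depends only on earlier flips of the same coin. By the chain rule, the total divergence is a sum over coins. The term for coin $i$ is the $\mathbf P_1$-expectation of its accumulated predictive divergences.

Condition on the procedure's random seed and on the sequences of all other coins. The number $\tau_i$ of pulls of coin $i$ is then a bounded stopping time, and its term is the single-coin divergence bounded above. Averaging, and using $\sum_i\tau_i\le B$, proves the lemma. ∎

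**Proof of Theorem 1.** Since $\ell>1$, we have $N\ge2$. Every instance below has $V\ge1/2$.

*Step 1: the term $\sqrt{KT}$.* We use the following fact from the proof of Theorem 5.1 of Auer et al. (2002). Suppose that $K$ Bernoulli arms have mean $1/2$, except for a uniformly random one with mean $1/2+\frac14\sqrt{K/T}$. Then, for every policy, the gaps of the arms pulled in $T$ rounds have expected sum at least $c\sqrt{KT}$.

Place independent copies of this problem, with all costs zero, in $N_1$ regions. Each of the other $N_2$ regions has an arm of cost 1 and reward 1, and its remaining arms have cost 0 and reward $q$. The value $V$ is deterministic and does not depend on $q\in[0,1]$. Define $q$ by $N_2(1-q)=\alpha NV$, which gives $q\in[0,1]$ because $\alpha\le1/2$.

The best zero-cost table has quality exactly $\beta V$. A table with total gap $G$ in the first $N_1$ regions and $k$ arms of cost 1 therefore has regret at least $(G-k)/N+k/N=G/N$. In each of those regions, the other regions act only as independent randomness. Hence $R^*\ge(N_1/N)c\sqrt{KT}\ge c\sqrt{KT}$.

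If $N$ is below any fixed absolute constant, then $\ell^2\le N$ forces $T/K\le C$, and Step 1 proves the theorem. From now on, $N$ exceeds a sufficiently large absolute constant.

*Step 2: parameters.* Use Definition 1 with

$$\epsilon=\kappa\alpha\Big(\frac{K\ell L}{NT}\Big)^{1/3},$$

where $\kappa\le1$ is a small absolute constant. Since $K\le T$ and $\ell\le\sqrt N$, we have $s_H\le\kappa\alpha L^{1/3}N^{-1/24}\le\alpha/4$.

Let $X$ be the maximum of 0 and the $K-1$ biases in a probe region, and let $F_b(u)=\nu_b((u,\infty))$. For $u\ge0$ we have $F_0(u)\le F_1(u)\le\frac3{16(K-1)}$. Also, $\int_0^\infty(F_1-F_0)\,du=\frac{\epsilon}{8(K-1)}$. The mean value theorem gives

$$\mathbf E_1X-\mathbf E_0X=\int_0^\infty\big[(1-F_0)^{K-1}-(1-F_1)^{K-1}\big]\,du\in\Big[\frac\epsilon{10},\frac\epsilon8\Big].$$

Write $v_b=\mathbf E_bV$ and $g=v_1-v_0$, so that $g\in[\epsilon/30,\epsilon/16]$. Let $\mathcal T_b=\{|V-v_b|\le g/3\}$. Since $0\le X\le N^{1/8}\epsilon$, Hoeffding's inequality gives

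$$\mathbf P_b(\mathcal T_b^{\,\mathsf c})\le2e^{-cN^{3/4}}\le e^{-\ell}/8.\tag{1}$$

Choose $q$ so that zero-cost tables have quality $\mu_0=\beta(v_0+g/3)$. Explicitly, write $N(v_0+g/3)=N_1/2+N_2+\zeta$, where $0\le\zeta\le Ns_H$. Then

$$1-q=\frac{\alpha(N_1/2+N_2)-\beta\zeta}{N_2}\in\Big[\frac\alpha2,\frac34\Big].$$

*Step 3: a good policy yields a test.* Suppose a policy has $\mathsf{Reg}\le\lambda\epsilon T$ on all these instances, where $\lambda$ is a small absolute constant. Let $\hat R$ be its realized regret, so that $\mathbf E_b\hat R\le\lambda\epsilon T$.

Call round $t$ *paid* if $c(a_t)>\epsilon/720$. Let $E$ be the event that at least $T/2$ rounds are paid and at most $B=2N\epsilon T/\alpha$ coin pulls are made.

On $\mathcal T_1$ we have $\beta V-\mu_0\in[\epsilon/180,\epsilon/16]$. This has two consequences.

- Every table satisfies $\mu(a)\le\mu_0+2c(a)$. Each unpaid round therefore has quality regret at least $\epsilon/360$.
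- Upgrading $\lceil N\epsilon/\alpha\rceil\le N_2$ slack regions gives a feasible table, so $c(a_*)\le\frac1{2N}+\frac\epsilon{2\alpha}$. A round with $p$ coin pulls therefore has cost regret at least $\frac p{2N}-\frac\epsilon{2\alpha}$. The total number of coin pulls is thus at most $2N\hat R+N\epsilon T/\alpha$.

Hence $E$ contains $\mathcal T_1\cap\{\hat R\le\epsilon T/1000\}$. By (1) and Markov's inequality, $\mathbf P_1(E)\ge1/2$.

On $\mathcal T_0$ we have $c(a_*)=0$, so each paid round has cost regret at least $\max\{\epsilon/720,1/(2N)\}$. Therefore

$$\mathbf P_0(E)\le e^{-\ell}/8+1440\lambda\min\{1,N\epsilon\}.$$

Put $Y=T/(KN^2L)$. Then $e^\ell=e+Y$ and $(N\epsilon)^3\le\ell/Y$, so $\min\{1,N\epsilon\}\le Ce^{-\ell/6}$. For small $\lambda$ we obtain $\mathbf P_0(E)\le e^{-\ell/6}/4$.

*Step 4: no such test exists.* Order the coin pulls within each round, and stop the policy just before their total would exceed $B$. All other rewards are deterministic and identical under the two priors, and the stopped history determines $E$. We apply data processing, the inequality $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$, and Lemma 1 with $w\le C/(KL)$:

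$$\frac\ell{12}\le\mathrm{kl}\big(\mathbf P_1(E),\mathbf P_0(E)\big)\le Cw\epsilon^2B\le\frac{CN\epsilon^3T}{\alpha KL}\le C\kappa^3\ell .$$

This fails for small $\kappa$. Hence $R^*\ge\lambda\epsilon T$, which together with Step 1 proves the theorem. ∎

## Appendix C: Performance of the Algorithm

### C.1 Procedures within One Region

Fix a region with best mean $\mu^*$, and write $\Delta(i)=\mu^*-\mu_i$. By listing some arms twice, we may assume that $K$ is a power of two. Every subroutine call uses fresh samples.

The first procedure is a standard knockout tournament with growing budgets, as in Falahatgar et al. (2017).

**Lemma 5.** *Let $S$ be a set of arms whose size is a power of two, and let $m\ge1$. With at most $C|S|m$ pulls, one can compute $v$ such that $\|v-\max_{i\in S}\mu_i\|_4\le C/\sqrt m$.*

*Proof.* In round $k\ge1$ of the tournament, each match pulls both arms $\lceil m(3/2)^k\rceil$ times and keeps the empirically better one. Let $v$ be the average of $\lceil m\rceil$ further pulls of the champion. The number of pulls is bounded by a geometric series.

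Follow the path from a best arm's leaf to the root. In round $k$, the mean of the arm on this path drops by at most the absolute error of one empirical difference. That error has $L^4$ norm at most $C(m(3/2)^k)^{-1/2}$. Minkowski's inequality finishes the proof. ∎

The next lemma bounds a sum over all precisions by a constant. Bounding each term separately would cost an extra factor $L$ in Lemma 2.

**Lemma 6.** *There is a procedure $\mathsf{Select}(m)$ that returns an arm after at most $CKm$ pulls and satisfies*

$$\sum_{j\ge0}4^j\,\mathbf E\big[\Delta(\mathsf{Select}(4^j))^2\big]\le C .$$

*Proof.* Place the arms at the leaves of a fixed complete binary tree, and descend from the root. At depth $k$, apply Lemma 5 to both children with $m_k=m(7/4)^k$. If the two estimates differ by more than $h/\sqrt{m_k}$, move to the child with the larger one. Otherwise toss a fair coin. The number of pulls is at most $CKm\sum_k(7/8)^k$.

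The error in the difference of the estimates exceeds $u$ with probability at most $C/(m_k^2u^4)$. Choose the absolute constant $h$ so that this is at most $1/8$ at $u=h/\sqrt{m_k}$.

At each internal node $v$, call one child with the larger maximum *good* and the other *bad*. Let $d_v$ be the difference of their maxima. Given arrival at $v$, the probability of a bad move is at most

$$\min\{9/16,\ C/(m_kd_v^2)^2\}.$$

The first bound is $\frac18+\frac12\cdot\frac78$. For the second, if $d_v\ge2h/\sqrt{m_k}$ then a bad move requires an error of at least $d_v/2$. Otherwise the bound is trivial for large $C$.

Whatever $m$ is, the probability of reaching $v$ is thus at most $\pi_v=(9/16)^{b(v)}$, where $b(v)$ counts the bad moves leading to $v$. The numbers $\pi_v$ at depth $k$ sum to $(25/16)^k$.

Let $g_{j,k}$ be the drop in the maximum at depth $k$ when $m=4^j$, and put $y_{j,v}=4^j(7/4)^kd_v^2$. These numbers are geometric in $j$, so

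$$\sum_j4^j\,\mathbf Eg_{j,k}^2\le\Big(\frac47\Big)^k\sum_{v\text{ at depth }k}\pi_v\sum_j\min\Big\{y_{j,v},\frac C{y_{j,v}}\Big\}\le C\Big(\frac{25}{28}\Big)^k.$$

The gap of the output is $\sum_kg_{j,k}$. Minkowski's inequality for the norm $(\sum_j4^j\mathbf E[\,\cdot^2\,])^{1/2}$ gives the claim. ∎

**Chains.** Fix integers $0\le j_0\le J$, and put

$$\Gamma=J-j_0+1,\qquad b_j=K4^j,\qquad M_j=\lceil(J-j+1)/K\rceil .$$

A chain maintains an incumbent arm $A_j$ and produces outputs $D_j$. At each level $j=j_0,\dots,J$, it computes a challenger $B_j=\mathsf{Select}(4^j)$.

At level $j_0$, set $A_{j_0}=B_{j_0}$, and let $D_{j_0}$ be the average of $b_{j_0}$ fresh pulls of this arm.

At level $j>j_0$, pull $B_j$ and $A_{j-1}$ in blocks of $b_j$ pulls each. After each block, compute the challenger's lead in empirical mean over all blocks of this level.

- If the lead is at most $2/\sqrt{b_j}$, end the level and *keep*: set $A_j=A_{j-1}$ and $D_j=0$.
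- If the challenger survives $M_j$ blocks, *switch*: set $A_j=B_j$, and let $D_j$ be the empirical mean of $A_j$ minus that of $A_{j-1}$, over $b_j$ fresh pulls of each.

Let $W_j$ be the number of pulls made through level $j$.

**Lemma 7.** *A chain satisfies:*

1. $\sum_j\mathbf ED_j=\mathbf E\mu_{A_J}\in[\mu^*-C2^{-J},\mu^*]$;
2. $4^{j_0}\operatorname{Var}(D_{j_0})+\sum_{j>j_0}4^j\,\mathbf ED_j^2\le C$;
3. $\sum_j4^{-j}\,\mathbf EW_j\le CK\Gamma$, *and always* $W_j\le CK(J-j+1)4^j$.

*Proof.* Condition on $A_{j-1}$ and $B_j$, and let $d=\mu_{B_j}-\mu_{A_{j-1}}$. After $s$ blocks, the lead deviates from $d$ by $u$ in a given direction with probability at most $e^{-sb_ju^2}$. For $d\ge0$, the probability of keeping is therefore at most $e^4e^{-b_jd^2/4}$. This follows by summing over $s$ when $d\ge4/\sqrt{b_j}$, and it is trivial otherwise.

If $\Delta(A_j)>2\Delta(B_j)$, then some incumbent $i$ was kept although $d\ge\Delta(i)/2$. By Lemma 6,

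$$\sum_j4^j\,\mathbf E\Delta(A_j)^2\le C+e^4\sum_{i=1}^K\sum_j4^j\Delta(i)^2e^{-K4^j\Delta(i)^2/16}\le C,\tag{2}$$

because each inner sum is at most $C/K$. For $j>j_0$ we have $\mathbf ED_j=\mathbf E\mu_{A_j}-\mathbf E\mu_{A_{j-1}}$. Telescoping and (2) give part 1.

Call level $j>j_0$ *active* if $\Delta(A_{j-1})>1/\sqrt{b_j}$, and let $u_j$ be the probability of this event. Markov's inequality and (2) give $\sum_ju_j\le CK$. At an inactive level, the challenger survives $s$ blocks with probability at most $e^{-s}$. Hence

$$\sum_j\Pr(\text{switch at }j)\le\sum_j\big(u_j+e^{-(J-j+1)/K}\big)\le CK.$$

For $j>j_0$,

$$\mathbf ED_j^2\le\mathbf E\Delta(A_j)^2+\mathbf E\Delta(A_{j-1})^2+\Pr(\text{switch at }j)/b_j .$$

Also, $\operatorname{Var}(D_{j_0})\le\mathbf E\Delta(A_{j_0})^2+1/b_{j_0}$. Together with (2), these bounds give part 2.

The expected number of blocks at level $j$ is at most $2+u_j(M_j-1)\le2+u_j\Gamma/K$. Thus the number $w_j$ of pulls at level $j$ satisfies $\sum_j4^{-j}\mathbf Ew_j\le CK\Gamma$. Moreover, $w_j\le CK(J-j+1)4^j$ always. Since $W_j=\sum_{i\le j}w_i$, summing geometric series gives part 3. ∎

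### C.2 Proof of Lemma 2

Let $j_0=\max\{0,J-\lfloor\log_4N\rfloor\}$, so that $\Gamma\le\min\{J+1,CL\}$. A *level-$j$ job* runs a fresh chain with parameters $(j_0,J)$ through level $j$ and returns $D_j$.

For each $j\in\{j_0,\dots,J\}$, place $4^{J-j}$ level-$j$ jobs in independent, uniformly random regions. There is one exception: if $j_0>0$, place exactly one level-$j_0$ job in every region instead. In that case $4^{J-j_0}\le N<4^{J-j_0+1}$. Let $Z$ be the sum, over levels, of the average output at that level.

*Accuracy.* Lemma 7(1) gives $|\mathbf EZ-V|\le C2^{-J}$. By Lemma 7(2), the levels above $j_0$ contribute variance at most

$$\frac1N\sum_x\sum_{j>j_0}4^{j-J}\,\mathbf E[D_j^2\mid\text{region }x]\le C4^{-J}.$$

If $j_0=0$, the base level contributes at most $4^{-J}$, because $D_0\in[0,1]$. Otherwise it contributes at most $C4^{-j_0}/N\le C4^{-J}$. Thus $\mathbf E(Z-V)^2\le C4^{-J}$.

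Let $\hat V$ be the median of $r$ independent copies of $Z$. If each copy lies outside an interval with probability at most $p$, the median does so with probability at most $(4p)^{r/2}$. For a suitable absolute constant $C_0$, it follows that

$$\Pr\big(|\hat V-V|>yC_02^{-J}\big)\le(ey)^{-r}\qquad\text{for all }y\ge1.$$

Setting $\theta_J=\hat V-C_02^{-J}$ proves part 1.

*Total pulls.* Each copy has at most $4^{J-j+1}$ jobs at level $j$, spread evenly over the regions in expectation. Lemma 7(3), averaged over regions, proves part 2.

*Largest load.* Replace the length of each job by its deterministic bound from Lemma 7(3). The largest length is $y_{\max}\le CK4^J$, and the sum of all lengths is $y_{\rm sum}\le CrK4^J\Gamma^2$. The deterministically placed jobs add at most $y_{\rm sum}/N$ to each region.

Let $P$ be the sum of $y_iy_{i'}$ over ordered pairs of distinct, randomly placed jobs that land in the same region. Then $\mathbf EP\le y_{\rm sum}^2/N$. The load $y$ of random jobs in any region satisfies $y^2\le y_{\max}\,y+P$, and hence $y\le y_{\max}+\sqrt P$. Therefore $\mathbf E\tau_J\le y_{\max}+2y_{\rm sum}/\sqrt N$, which proves part 3. ∎

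### C.3 Proof of Theorem 2

We prove both parts together. Since $\mathsf{Reg}\le2T$, we may assume $\epsilon<1/2$. Give each job its own reward sequences, and give each arm a separate sequence for pulls outside jobs. Then $\theta_J$ and $\tau_J$ are defined even if the horizon ends before epoch $J$ does, and different epochs are independent.

*The clean event.* For a fixed table $a$, let $\xi(a)$ be the average of its $N$ independent deficits from Lemma 4. It has mean at most $C_1/\sqrt n$ and variance at most $C_1^2/(nN)$. Since $\epsilon^3\ge c/(nN)$, Chebyshev's inequality gives $\Pr(\xi(a)>\rho)\le C\epsilon$.

Let $\mathcal G$ be the event that $\xi(a_*)\le\rho$ and $\xi(m_*)\le\rho$. Its complement contributes at most $C\epsilon T$ to the regret. On $\mathcal G$, in every round,

$$U_t(a_*)\ge\beta V-\rho,\qquad U_t(m_*)\ge V-\rho .\tag{3}$$

*Cost on $\mathcal G$.* If $\theta\le V$, then $a_*$ is eligible in step 1, so $c(\tilde a_t)\le c(a_*)$.

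Suppose $\theta>V$ and $\alpha V>0$, and let $k=\lceil N(\theta-V)/(\alpha V)\rceil$. If $k\le N$, replace $a_*$ by $m_*$ in $k$ uniformly chosen regions. By (3), the resulting table has expected index at least

$$\beta V+\alpha Vk/N-\rho\ge\beta\theta-\rho .$$

Some such table is therefore eligible, and $c(\tilde a_t)\le c(a_*)+k/N$. This bound is trivial if $k>N$.

*Quality on $\mathcal G$.* By (3) and step 1, $U_t(\tilde a_t)\ge\beta V-(V-\theta)_+-\rho$.

Each busy region contributes at most $1/N$ to each of $c(a_t)-c(\tilde a_t)$ and $U_t(\tilde a_t)-\mu(a_t)$. So the regret in round $t$ is at most

$$\rho+f(\theta)+\frac{2\,\#\{\text{busy regions}\}}N+\frac1N\sum_{x\text{ not busy}}\big(U_{x,a_t(x)}-\mu_{x,a_t(x)}\big)_+,\tag{4}$$

where $U_{x,i}$ is the current index of arm $i$ in region $x$, and

$$f(\theta)=(V-\theta)_++\mathbf 1\{\theta>V\}\min\Big\{1,\ \frac1N+\frac{\theta-V}{\alpha V}\Big\}.$$

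The minimum is read as 1 if $\alpha V=0$.

*Summing over rounds.* The first term of (4) contributes at most $C\epsilon T$. By Lemma 4, so does the last. By Lemma 2(2), the busy regions contribute at most

$$\frac CN\sum_{J\le J_*}rKL4^J\le\frac{C\ell KL}{N\epsilon^2}\le C\epsilon T.$$

It remains to bound the contribution of $f$. Put $A=1/\alpha$ in part (a) and $A=1$ in part (b).

In part (a), with $Y=T/(KN^2L)$, we have $e^{-r}\le(e+Y)^{-1}\le Y^{-1/3}\le N\epsilon$. In part (b), $e^{-r}\le1/n\le\epsilon$. Using $V\ge1/4$ in part (a), Lemma 2(1) gives in both cases

$$\mathbf Ef(\theta_J)\le CA2^{-J}\qquad(0\le J\le J_*).$$

The same bound holds for the initial value $\theta_{-1}=0$.

The threshold $\theta_{J-1}$ is used for at most $\tau_J$ rounds and is independent of $\tau_J$. The final threshold is used for at most $T$ rounds. By Lemma 2(3), the contribution of $f$ is at most

$$CA\Big[\epsilon T+\sum_{J\le J_*}2^{-J}\,\mathbf E\tau_J\Big]\le CA\Big[\epsilon T+\frac K\epsilon+\frac{K\ell\log^2(1/\epsilon)}{\epsilon\sqrt N}\Big].$$

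Since $\epsilon^2\ge K/T$, we have $K/\epsilon\le\epsilon T$.

For the last term, note that $\ell\le C\log(e+n)$ and hence $\epsilon\le Cn^{-1/4}$. Together these give $\ell\le C\log(1/\epsilon)$. The definition of $\epsilon$ also gives

$$\epsilon^{5/2}=\epsilon\cdot\epsilon^{3/2}\ge\frac KT\sqrt{\frac{\ell L}N}.$$

The last term is therefore at most $CT\epsilon^{3/2}\log^{5/2}(1/\epsilon)\le C\epsilon T$. Altogether, $\mathsf{Reg}\le CA\epsilon T=CA\Psi$. ∎
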